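# Identifying Sparse Multilinear Systems: A Short Proof via Tail Comparison

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nazer and Nowak gave three bounds on the number of random measurements that identify every $S$-sparse multilinear system of order $D$ with $N$ possible interactions. This paper derives all three from one elementary inequality, which compares the true and empirical tails of the output at a single threshold. The proof uses no chaining, symmetrization, VC theory or chaos tail estimates, and the only result quoted is Hoeffding's inequality. It shows that $\ell_1$ minimization succeeds with $O(S\log^2R\,\log(RN/S))$ measurements, where $R=\min\{9^D,9S\}$. For fixed $D$ this is $O(S\log(eN/S))$, whatever the pattern of interactions.**

## I. Introduction

When several genes can substitute for one another, their role may only become visible once they are perturbed together. The candidate groups are too numerous to test one by one, but few of them are expected to matter. Nazer and Nowak [1] modeled this situation by a multilinear function with few non-zero coefficients, and showed that a small number of experiments with random inputs determine it.

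Their main theorem is a minimum of three bounds. Its proof draws on Geršgorin's theorem, on the restricted isometry property (RIP) for matrices with bounded entries [2], [3], and on estimates for Rademacher chaos and for moments of sums [4], [5]. We prove the theorem with a single argument. We show that if a function with small coefficient $\ell_1$ norm exceeds a threshold on many inputs, then it exceeds a third of that threshold on many of the sampled inputs. Adding up these statements over dyadic thresholds gives the result.

### A. Related Work

The shortest route to the theorem that we know in the literature combines two separate arguments.

The first two bounds follow from the analysis of Haviv and Regev [6, Sec. 3], which gives the RIP with $O(S\log^2S\log N)$ rows (see also [7]). They select a sparse approximation at each scale and set aside the rows where any approximation fails. They then use the sequence of approximations to partition the rows into bands, count the resulting pieces, and show that the pieces add up to approximately the squared output. Burstein, Iosevich and Krause [8] recently saved a logarithm for flat orthogonal transforms, by a longer argument based on entropic descent.

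The third bound follows from hypercontractivity and the small-ball theorem of Lecué and Mendelson [9], with a constant exponential in $D$. That theorem rests on a uniform law for VC classes and a transfer from sparse to compressible vectors.

The proof below replaces both arguments. It averages over the approximations instead of selecting them, and treats each threshold separately. There are then no exceptional rows, no bands and no relations between scales. The third bound requires no additional argument, since a fourth moment estimate lets the same sum stop earlier.

The ingredients have well-known sources. Random sparse approximation is due to Maurey [10], and matching the size of the approximation to the amplitude is taken from [6], the closest earlier work. Our Lemma 4 is the margin argument of Schapire, Freund, Bartlett and Lee [11], with a multiplicative deviation bound in the spirit of Breiman [12]. Koltchinskii and Mendelson [13] bounded quadratic forms from below through level sets. The use of low moments to obtain only the lower half of the RIP appears in [9], [14]. What is offered here is the combination, and the single bound that it yields.

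## II. Problem Statement

A multilinear system of order $D\ge1$ maps inputs $a_1,\ldots,a_M$ to the output

$$u=\sum_{1\le i_1<\cdots<i_D\le M}a_{i_1}\cdots a_{i_D}\,x_{i_1\cdots i_D}. \tag{1}$$

It has $N=\binom MD$ real coefficients and is called $S$-sparse if at most $S$ of them are non-zero, where $1\le S\le N$. We observe the output in $K$ experiments. All inputs are independent and uniform on $\{-1,1\}$. One set of experiments must identify all $S$-sparse systems simultaneously.

We write $\log$ for the binary logarithm and $\ln$ for the natural one. The letter $C$ denotes an absolute constant that may change from line to line.

## III. Summary of Main Results

The following is Theorem 1 of [1]. There, $\alpha\in[1,D]$ is the combinatorial dimension of the sparsity pattern. We use only that $\alpha\ge1$.

*Theorem 1 (Nazer–Nowak):* If

$$K\ge c\min\left\{S\log^3(S)\log N,\ S^2\log\frac NS,\ S^\alpha\log^\alpha\frac NS\right\}, \tag{2}$$

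then, with overwhelming probability, the measurements determine every $S$-sparse system.

*Remark 1:* The logarithms in (2) must be read as being at least $1$, since otherwise the bound vanishes at $S=1$ and $S=N$. This changes nothing for $2\le S\le N/2$. In [1], the constant for the last two terms absorbs a factor $3^{2D}$ and the constants of the chaos estimate [4].

We prove the following stronger statement.

*Theorem 2:* Let $R=\min\{9^D,9S\}$. If

$$K\ge 16000\,S\log^2(R)\log\frac{RN}{S}, \tag{3}$$

then, with probability at least $1-e^{-K/(32R)}$, every $S$-sparse coefficient vector is the unique vector of least $\ell_1$ norm consistent with its measurements.

*Proof of Theorem 1 from Theorem 2:* Since $R\le9S$, the right side of (3) is at most $CS\log^2(9S)\log(9N)$. This gives the first term of (2). It is also at most $CS\ell\log^3R$, where $\ell=\max\{1,\log(N/S)\}$. The second term now follows from $\log^3R\le CS$. The third follows from $\log^3R\le CD^3$ and $S\ell\le(S\ell)^\alpha$. ■

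Thus $c$ is absolute for the first two terms. For the third it is at most $CD^3$ and does not depend on the pattern (see also Section VIII). The failure probability is at most $e^{-K/(288S)}$, and it decays exponentially in $K$ for fixed $D$. Up to constants, this is at least as strong as each probability estimate in [1].

## IV. Compressed Sensing Formulation

Collect the coefficients in $\mathbf x\in\mathbb R^N$ and the corresponding products of inputs in $\mathbf a\in\{-1,1\}^N$. The output (1) is then

$$f_{\mathbf x}(\mathbf a)=\mathbf a^T\mathbf x.$$

Let $\mathbf A$ be the $K\times N$ matrix whose rows are the vectors $\mathbf a^T$ from the $K$ experiments. The property we need is

$$\frac1{\sqrt K}\|\mathbf{Ah}\|_2\ge\frac1{20}\|\mathbf h\|_2\quad\text{whenever}\quad\|\mathbf h\|_1\le3\sqrt S\,\|\mathbf h\|_2. \tag{4}$$

A standard argument shows that it implies recovery, even under noise and approximate sparsity.

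*Lemma 1:* Assume (4). Let $\mathbf x\in\mathbb R^N$, let $T$ index its $S$ largest entries in absolute value, and put $\sigma=\|\mathbf x_{T^c}\|_1$. Suppose that $\|\mathbf y-K^{-1/2}\mathbf{Ax}\|_2\le\epsilon$, and let $\mathbf x^*$ have least $\ell_1$ norm among the vectors obeying this constraint. Then

$$\|\mathbf x^*-\mathbf x\|_2\le\frac{2\sigma}{\sqrt S}+40\epsilon .$$

In particular, $\mathbf x^*=\mathbf x$ if $\mathbf x$ is $S$-sparse and $\epsilon=0$.

*Proof:* Put $\mathbf h=\mathbf x^*-\mathbf x$. Minimality gives

$$\|\mathbf x_T\|_1+\sigma\ge\|\mathbf x+\mathbf h\|_1\ge\|\mathbf x_T\|_1-\|\mathbf h_T\|_1+\|\mathbf h_{T^c}\|_1-\sigma,$$

so $\|\mathbf h\|_1\le2\|\mathbf h_T\|_1+2\sigma\le2\sqrt S\|\mathbf h\|_2+2\sigma$. If $\|\mathbf h\|_1>3\sqrt S\|\mathbf h\|_2$, this yields $\|\mathbf h\|_2\le2\sigma/\sqrt S$. Otherwise (4) yields $\|\mathbf h\|_2\le40\epsilon$. ■

## V. Initial Observations

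Let $\mu$ be the distribution of $\mathbf a$, and let $\nu$ be the empirical distribution of the rows of $\mathbf A$. Distinct monomials in independent signs are orthonormal, so

$$\mathbb E_\mu f_{\mathbf h}^2=\|\mathbf h\|_2^2,\qquad\text{while}\qquad\mathbb E_\nu f_{\mathbf h}^2=\frac1K\|\mathbf{Ah}\|_2^2 .$$

The number $R$ in Theorem 2 comes from the fourth moment.

*Lemma 2:* If $\|\mathbf h\|_2=1$, then $\mathbb E_\mu f_{\mathbf h}^4\le\min\{9^D,\|\mathbf h\|_1^2\}$.

*Proof:* The second bound holds because $|f_{\mathbf h}|\le\|\mathbf h\|_1$. The first is Bonami's inequality [15], which states that $\mathbb Ef^4\le9^D(\mathbb Ef^2)^2$ for multilinear $f$ of degree at most $D$. We recall the usual induction on $M$ [16, Ch. 9].

Constants satisfy the inequality. Otherwise write $f=g+a_Mw$, where $g$ and $w$ do not involve $a_M$ and have degrees at most $D$ and $D-1$. The induction hypothesis and the Cauchy–Schwarz inequality give $6\,\mathbb E[g^2w^2]\le2\cdot9^D\,\mathbb Eg^2\,\mathbb Ew^2$, and so

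$$\mathbb Ef^4=\mathbb Eg^4+6\,\mathbb E[g^2w^2]+\mathbb Ew^4\le9^D(\mathbb Eg^2+\mathbb Ew^2)^2=9^D(\mathbb Ef^2)^2.\qquad■$$

We quote one result, from [17].

*Lemma 3 (Hoeffding):* An average of $m$ independent random variables with values in $[-r,r]$ differs from its mean by $\theta$ or more with probability at most $2\exp(-m\theta^2/(2r^2))$.

## VI. Tail Comparison from Random Averages

The next lemma compares $\mu$ and $\nu$ at one threshold, uniformly over an $\ell_1$ ball. We prove a comparison for finitely many vectors and extend it to the ball by taking expectations.

*Lemma 4:* Fix $r,\theta,\tau>0$ and an integer $m\ge1$. Except with probability at most $\big(e(1+2N/m)\big)^me^{-K\tau/2}$, every $\mathbf h$ with $\|\mathbf h\|_1\le r$ satisfies

$$\mu\big(|f_{\mathbf h}|>3\theta\big)\le2\,\nu\big(|f_{\mathbf h}|>\theta\big)+\tau+6\exp\left(-\frac{m\theta^2}{2r^2}\right). \tag{5}$$

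*Proof:* For a fixed set $B\subseteq\{-1,1\}^N$, the count $K\nu(B)$ is binomial, so

$$\mathbb E\,e^{-K\nu(B)}=\big(1-(1-e^{-1})\mu(B)\big)^K\le e^{-K\mu(B)/2}.$$

By Markov's inequality, the event $\mu(B)>2\nu(B)+\tau$ has probability at most $e^{-K\tau/2}$.

Let $\mathcal Z$ consist of all averages of $m$ vectors taken, with repetition, from the signed coordinate vectors $\pm r\mathbf e_1,\ldots,\pm r\mathbf e_N$. Then

$$|\mathcal Z|\le\binom{2N+m-1}{m}\le\big(e(1+2N/m)\big)^m.$$

Put $B_{\mathbf z}=\{\mathbf a:|f_{\mathbf z}(\mathbf a)|>2\theta\}$. By the union bound, outside an event of the stated probability,

$$\mu(B_{\mathbf z})\le2\nu(B_{\mathbf z})+\tau\qquad\text{for all }\mathbf z\in\mathcal Z. \tag{6}$$

Now fix a matrix satisfying (6). Any $\mathbf h$ with $\|\mathbf h\|_1\le r$ is the mean of a distribution on the vectors $\pm r\mathbf e_i$. Let $\mathbf z\in\mathcal Z$ be the average of $m$ independent draws from that distribution. For each fixed $\mathbf a$, the number $f_{\mathbf z}(\mathbf a)$ is an average of $m$ independent variables in $[-r,r]$ with mean $f_{\mathbf h}(\mathbf a)$. With $\eta=2\exp(-m\theta^2/(2r^2))$, Lemma 3 gives

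$$\mathbf 1\{|f_{\mathbf h}(\mathbf a)|>3\theta\}-\eta\ \le\ \mathbb P_{\mathbf z}(\mathbf a\in B_{\mathbf z})\ \le\ \mathbf 1\{|f_{\mathbf h}(\mathbf a)|>\theta\}+\eta .$$

Take the expectation of (6) over $\mathbf z$, using the left inequality under $\mu$ and the right one under $\nu$. The result is (5). ■

## VII. Recovery from Tail Comparison

It remains to sum (5) over the thresholds.

*Theorem 3:* Let $R$ be any number in $[9,9S]$, and suppose that $K$ satisfies (3). With probability at least $1-e^{-K/(32R)}$, we have $\mathbb E_\nu f_{\mathbf h}^2\ge1/360$ for every $\mathbf h$ such that

$$\|\mathbf h\|_2=1,\qquad\|\mathbf h\|_1\le3\sqrt S,\qquad\mathbb E_\mu f_{\mathbf h}^4\le R.$$

*Proof:* Let $t$ range over those of the numbers $\frac14,\frac12,1,2,4,\ldots$ that are less than $R$. There are at most $2\log R\le R$ such levels, and their sum is less than $2R$. Put $L=\ln(RN/S)$, and apply Lemma 4 at each level with

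$$r=3\sqrt S,\qquad\theta=\frac{\sqrt t}{3},\qquad m_t=\left\lceil\frac{500\,S\ln R}{t}\right\rceil,\qquad\tau_t=\frac{4m_tL}{K}+\frac1{16R}.$$

Since $m_t\ge500S/R$ and $RN/S\ge9$, we have $e(1+2N/m_t)\le RN/S=e^L$. Each application therefore fails with probability at most

$$e^{m_tL-K\tau_t/2}=e^{-m_tL}\,e^{-K/(32R)}\le R^{-1}e^{-K/(32R)}.$$

So, with the claimed probability, all levels $t$ and all the vectors $\mathbf h$ in question satisfy

$$\mu(f_{\mathbf h}^2>t)\le2\,\nu(9f_{\mathbf h}^2>t)+\tau_t+6R^{-3}. \tag{7}$$

We multiply (7) by $t$ and sum. Because $t<9S$, we have $tm_t\le505\,S\ln R$. By (3), the error terms add up to at most

$$\frac{4040\,SL\ln R\,\log R}{K}+\frac18+\frac{12}{R^2}\le\frac18+\frac18+\frac{12}{81}<\frac25 .$$

The other terms are expectations of $\Phi(v)=\sum_tt\,\mathbf 1\{v>t\}$. If $v\le\frac14$, then $\Phi(v)=0$. Otherwise $\Phi(v)=2t_*-\frac14$, where $t_*$ is the largest level below $v$, and $2t_*\ge\min\{v,R\}$. Hence, for all $v\ge0$,

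$$v-\frac{v^2}{4R}-\frac14\le\min\{v,R\}-\frac14\le\Phi(v)\le2v,$$

where the first step uses $(v-2R)^2\ge0$. Since $\mathbb E_\mu f_{\mathbf h}^2=1$ and $\mathbb E_\mu f_{\mathbf h}^4\le R$, we conclude that

$$\frac12\le\mathbb E_\mu\Phi(f_{\mathbf h}^2)\le2\,\mathbb E_\nu\Phi(9f_{\mathbf h}^2)+\frac25\le36\,\mathbb E_\nu f_{\mathbf h}^2+\frac25.\qquad■$$

*Proof of Theorem 2:* Take $R=\min\{9^D,9S\}$. By Lemma 2, every unit vector with $\|\mathbf h\|_1\le3\sqrt S$ has $\mathbb E_\mu f_{\mathbf h}^4\le R$. Theorem 3 then gives (4), and Lemma 1 gives recovery. ■

This completes the proof of Theorem 1.

## VIII. Extensions

The two observations in this section are not needed above. They show that the method also accounts for the constants and the two-sided estimates in [1].

### A. Constants Determined by a Tail Bound

The third bound in [1] starts from the estimate $\mu(|f_{\mathbf x}|>t)\le\exp(-c_2t^{2/\alpha})$ for $t\ge2$. Suppose this holds for all unit vectors supported on any member of some family of patterns of size at most $S$. Then identification within the family holds with a constant that depends only on $c_2$, with no further dependence on $D$.

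Indeed, we may assume $\alpha\le2$, since otherwise the second term of (2) is no larger than the third. Integrating the tail bounds the fourth moments by some $R_0=R_0(c_2)\ge3$. A unit vector supported on the union of two patterns has $\ell_1$ norm at most $\sqrt{2S}$. By the triangle inequality in $L^4$ and Lemma 2, its fourth moment is at most $R=\min\{4R_0,9S\}$. Theorem 3 shows that $O_{c_2}(S\log(eN/S))$ measurements distinguish all systems in the family.

### B. The Two-Sided RIP

Finer levels give the RIP at the rate of [6, Thm. 3.7].

*Theorem 4:* Let $0<\delta<1$ and $b=\ln(12S/\delta)$. If $K\ge32\,\delta^{-4}Sb^2\ln(2N)$, then, with probability at least $1-e^{-\delta^2K/(4S)}$, every $S$-sparse unit vector satisfies $\big|\frac1K\|\mathbf{Ah}\|_2^2-1\big|\le C\delta$.

*Proof:* Put $q=1+\delta$, and let $(P,Q)$ be either $(\mu,\nu)$ or $(\nu,\mu)$. For a fixed set $B$ we have $\mathbb Ee^{\lambda K\nu(B)}\le\exp((e^\lambda-1)K\mu(B))$. Take $\lambda=-\delta$ or $\lambda=\delta/q$, respectively, and use $e^{-\delta}\le1/q$ and $e^{\delta/q}\le q$. Markov's inequality shows that $P(B)>qQ(B)+\tau$ has probability at most $e^{-\delta K\tau/2}$.

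Repeat the proof of Lemma 4 with $r=\sqrt S$, the sets $B_{\mathbf z}=\{|f_{\mathbf z}|>q\sqrt t\}$, deviation $\delta\sqrt t$, and the count $|\mathcal Z|\le(2N)^m$. Except with probability at most $(2N)^me^{-\delta K\tau/2}$, all $\mathbf h$ with $\|\mathbf h\|_1\le\sqrt S$ satisfy

$$P\big(f_{\mathbf h}^2>(1+2\delta)^2t\big)\le q\,Q(f_{\mathbf h}^2>t)+\tau+6e^{-m\delta^2t/(2S)}. \tag{8}$$

Use the levels $t=\delta q^j<S$ with $j\ge0$, whose number $J$ is at most $2b/\delta$. Choose

$$m_t=\left\lceil\frac{2Sb}{\delta^2t}\right\rceil\ge J,\qquad\tau_t=\frac{4m_t\ln(2N)}{\delta K}+\frac{\delta}{2S}.$$

The total failure probability is at most $2J\,2^{-J}e^{-\delta^2K/(4S)}\le e^{-\delta^2K/(4S)}$.

Sum (8) with weights $\delta t$. The weights total at most $2S$, and $tm_t\le4Sb/\delta^2$, so the error terms total at most $3\delta$. Geometric summation gives $v-\delta\le\sum_t\delta t\,\mathbf 1\{v>t\}\le qv$ for $0\le v\le S$. As $f_{\mathbf h}^2\le S$, we obtain

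$$(1+2\delta)^{-2}\,\mathbb E_Pf_{\mathbf h}^2\le q^2\,\mathbb E_Qf_{\mathbf h}^2+4\delta .$$

An $S$-sparse unit vector has $\|\mathbf h\|_1\le\sqrt S$ and $\mathbb E_\mu f_{\mathbf h}^2=1$, so the two choices of $(P,Q)$ give the two sides of the claim. ■

For fixed $\delta$, this yields the RIP under either of the first two terms of (2), and under the third for each fixed $\alpha>1$. At $\alpha=1$ we claim only the lower estimate (4), which suffices for Theorem 1 and for stable recovery.

## References

[1] B. Nazer and R. D. Nowak, "Sparse interactions: Identifying high-dimensional multilinear systems via compressed sensing," in *Proc. 48th Allerton Conf. on Communication, Control, and Computing*, 2010.

[2] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, pp. 1025–1045, 2008.

[3] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," tech. rep., University of Michigan, 2010.

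[4] R. Blei and S. Janson, "Rademacher chaos: tail estimates versus limit theorems," *Arkiv för Matematik*, vol. 42, pp. 13–29, 2004.

[5] R. Latała, "Estimation of moments of sums of independent real random variables," *Ann. Probab.*, vol. 25, pp. 1502–1513, 1997.

[6] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768, 2015.

[7] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," arXiv:2005.06994, 2020.

[8] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[9] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," arXiv:1401.2188, 2014.

[10] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

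[11] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, "Boosting the margin: A new explanation for the effectiveness of voting methods," *Ann. Statist.*, vol. 26, pp. 1651–1686, 1998.

[12] L. Breiman, "Prediction games and arcing algorithms," *Neural Computation*, vol. 11, pp. 1493–1517, 1999.

[13] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, no. 23, pp. 12991–13008, 2015.

[14] R. I. Oliveira, "The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties," arXiv:1312.2903, 2013.

[15] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, vol. 20, pp. 335–402, 1970.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
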